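# The Shape of the Perceptron Gibbs Measure: Additive Non-Gaussianity and the Isotropic Constant of the Version Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the Gibbs measure of a log-concave perceptron trained on a Gaussian mixture is from a Gaussian measure. With $N$ weights and $M\sim\alpha N$ patterns, its relative entropy with respect to the closest Gaussian equals, up to $o(N)$, the sum of the same quantity over $N+M$ one-dimensional marginals: the weights and the pattern fields. This gives a scalar formula in terms of the usual order parameters. Passing to hard constraints, we compute the limiting isotropic constant of the set of separating weights at every density below the separability threshold. It tends to the constant of the ball at zero density and, for every signal strength, to that of the simplex at the threshold. The same method gives the limiting isotropic constant of random proportional sections of every $\ell_p$ ball.

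## 1 Introduction

The weights with which a perceptron classifies a training set correctly form a convex cone, called the version space. For random patterns, Cover determined when it has nonempty interior [1], and Gardner computed its volume [2]. Her formula was proved by Shcherbina and Tirozzi [3], and the associated positive-temperature model is treated in Talagrand's book [4].

Camilli, Contucci, Gerace and Mingione [5] studied the model with Gaussian-mixture data and a separable log-concave prior, and bounded its pressure from both sides. Their subsequent work identifies the limit [6, 7]. Sáenz and Sur describe the finite-dimensional marginals of related posteriors [8]. The total mass of the Gibbs weight and the behavior of a few coordinates are thus well understood.

Here we ask about the shape of the whole measure. The Gibbs measure of [5] is a random log-concave measure, and a basic affine invariant of such a measure is its relative entropy with respect to the closest Gaussian. For the uniform measure on a convex body, this invariant is equivalent to the isotropic constant [9]. It involves the determinant of the Gibbs covariance, whereas the overlaps give only its trace. The Brascamp–Lieb and Cramér–Rao estimates used in [5] locate that determinant only within a factor $C^N$.

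Convex geometry also provides bounds. Klartag and Kozma proved that Gaussian polytopes have bounded isotropic constant [10], and Klartag and Lehec proved it for all convex bodies [11]. A recent preprint shows that simplices are the maximizers [12]. To our knowledge, the limiting value has not been determined for the version space or for random proportional sections of the cube.

We show that the non-Gaussianity of the perceptron is additive. Each weight and each pattern contributes the non-Gaussianity of its own marginal, as if these $N+M$ linearly dependent variables were independent. From this we obtain exact isotropic constants. In particular, the version space reaches the value of the simplex as it disappears. This agrees with the isostaticity of jamming [13], and with the picture of a finite isostatic system whose allowed region shrinks as a simplex [14]. In our result the dimension goes to infinity first.

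The proof rests on a sum rule. Its remainder measures how far the Gibbs density is from a Gaussian multiplied by one correction for each marginal. Such a factorization underlies the expectation consistent approximation of Opper and Winther [15, 16], from which additivity could be guessed. We control the remainder through two properties: cavity fields are Gaussian, as in [4, 17], and regression on a random projection is almost linear, a phenomenon discovered by Hall and Li [18]. Hard constraints are reached by combining the Prékopa–Leindler variance inequality of [5] with the thin-shell theorem [19].

Section 2 contains the definitions and the statements, and Section 3 the proofs. Section 4 checks the formulas in special cases, and Section 5 lists open questions. Three auxiliary estimates are proved in the Appendix.

## 2 Definitions and main results

We use the model of [5], with the inverse temperature absorbed into $u_y,\phi,\kappa$. The patterns are
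$$g_\mu=\frac{\lambda}{\sqrt N}y_\mu\theta+Z_\mu,\qquad \mu\le M,\qquad \frac MN\to\alpha\in(0,\infty).$$
Here $\lambda\ge0$, the labels $y_\mu$ are uniform signs, the $Z_\mu$ are standard Gaussian vectors in $\mathbb R^N$, and the $\theta_i$ have a common law $P_\theta$ with unit second moment. All these variables are independent. The Gibbs measure is $\nu_N\propto e^{-H_N}d\sigma$, where
$$H_N(\sigma)=-\sum_{\mu\le M}u_{y_\mu}\Big(\frac{g_\mu\cdot\sigma}{\sqrt N}\Big)+\sum_{i\le N}\phi(\sigma_i)+\frac\kappa2|\sigma|^2 ,$$
and $\langle\cdot\rangle$ is its average. We make one assumption, which is implied by H1–H4 of [5].

**H)** The functions $u_{\pm1}$ are concave, $\phi$ is convex, their derivatives are Lipschitz, and $\kappa>0$.

A *site* $j$ is either a spin $i$ or a pattern $\mu$. For a spin, $a_j$ is the $i$-th basis vector and $V_j=\phi$. For a pattern, $a_j=g_\mu/\sqrt N$ and $V_j=-u_{y_\mu}$. With $x_j=a_j\cdot\sigma$, we have $H_N=\kappa|\sigma|^2/2+\sum_jV_j(x_j)$. Let $\nu_{N,j}$ be the law of $x_j$ under $\nu_N$.

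**Definition (Non-Gaussianity).** Let $\pi$ be a probability density on $\mathbb R^n$, and let $\gamma_\pi$ be the Gaussian density with the same mean and covariance. Set
$$J(\pi)=\int\pi\log\frac{\pi}{\gamma_\pi}=\frac12\log\det(2\boldsymbol\pi e\operatorname{Cov}\pi)+\int\pi\log\pi ,$$
where $\boldsymbol\pi=3.14\ldots$ is the circle constant.

This is the minimum of the relative entropy $\mathrm{KL}(\pi\|\gamma)$ over all Gaussians $\gamma$. It is invariant under invertible affine maps.

**Theorem 1 (Additivity).** *Under H),*
$$\frac1N\Big[J(\nu_N)-\sum_{j}J(\nu_{N,j})\Big]\longrightarrow0\quad\text{in probability},$$
*where the sum runs over all $N+M$ sites.*

**Remark.** The entropic form of the geometric Brascamp–Lieb inequality [20] gives $\sum_jc_jJ(\nu_{N,j})\le J(\nu_N)$ for suitable weights with $\sum_j c_j\le N$. Theorem 1 gives asymptotic equality with $N+M$ weights equal to one. It cannot hold for arbitrary data: listing every pattern twice, with half the utility, preserves $\nu_N$ and doubles the pattern sum.

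We now introduce the scalar functional. Let $w=(\rho,q,m)$ with $q\ge0$ and $s:=\rho-q>0$. Let $v,z$ be standard Gaussians, $y$ a uniform sign and $\theta\sim P_\theta$, all independent. Define the random law
$$P(dx)\propto e^{u_y(x)-(x-\omega)^2/2s}\,dx,\qquad \omega=\lambda ym+\sqrt q\,v,\qquad d=\int x\,dP-\omega ,$$
and the conjugate parameters
$$r=\frac{\alpha}{s^2}\mathbb E d^2,\qquad h=\frac\alpha s\,\mathbb E\, yd,\qquad \delta=\frac{\alpha}{s^2}\mathbb E(s-\operatorname{Var}P)\ge0. \tag{2.1}$$
Then set
$$\Pi(dx)\propto e^{-\phi(x)-(\kappa+\delta)x^2/2+(\sqrt r z+\lambda h\theta)x}\,dx,$$
$$T(w)=\Big(\mathbb E\!\int\! x^2d\Pi,\ \ \mathbb E\Big(\int\! x\,d\Pi\Big)^2,\ \ \mathbb E\,\theta\!\int\! x\,d\Pi\Big),\qquad \mathcal J(w)=\mathbb EJ(\Pi)+\alpha\,\mathbb EJ(P).$$
The equation $w=T(w)$ is the stationarity system of the variational potential in [5].

**Theorem 2 (Scalar formula).** *Assume H), and let*
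$$w_N=(\rho_N,q_N,m_N)=\tfrac1N\big(\langle|\sigma|^2\rangle,\ |\langle\sigma\rangle|^2,\ \theta\cdot\langle\sigma\rangle\big).$$
*With probability tending to one, $w_N$ lies in a fixed compact subset of $\{\rho>q\ge0\}$. Moreover, in probability,*
$$w_N-T(w_N)\to0,\qquad \frac1NJ(\nu_N)-\mathcal J(w_N)\to0 .$$

Like the pressure identity at the physical overlaps in [7], this statement neither assumes nor proves that the stationary point is unique. When it is unique, $J(\nu_N)/N$ converges. In the two geometric results below we prove the uniqueness that is needed.

**Corollary 3.** *Unless $u_{+1},u_{-1},\phi$ are all polynomials of degree at most two, there is $c>0$ such that $J(\nu_N)\ge cN$ with probability tending to one.*

Indeed, $\mathcal J$ is then continuous and strictly positive. This includes logistic regression with a Gaussian prior, although in that model a single weight is asymptotically Gaussian.

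For a convex body $K$ of dimension $N$, write $J(K)$ for the non-Gaussianity of its uniform measure. The isotropic constant of $K$ is
$$L(K)=\frac{(\det\operatorname{Cov}K)^{1/2N}}{(\operatorname{vol}K)^{1/N}}=\frac{e^{J(K)/N}}{\sqrt{2\boldsymbol\pi e}} .$$
As $N\to\infty$, it tends to $(2\boldsymbol\pi e)^{-1/2}$ for the ball and to $1/e$ for the simplex. We consider the normalized version space
$$K_N=\{\sigma:\ |\sigma|\le1,\ \ y_\mu\, g_\mu\cdot\sigma\ge0\ \text{ for all }\mu\le M\}.$$
With $x_-=\max(-x,0)$, the separability threshold of the mixture [21] is
$$\alpha_*(\lambda)=\max_{|\bar m|\le1}\frac{1-\bar m^2}{\mathbb E(\lambda\bar m+v)_-^2}.$$
Let $\mathsf N$ be the standard normal distribution function and $R=\mathsf N'/\mathsf N$. A standard Gaussian conditioned to exceed $-x$ has mean $R(x)$, variance $1+R'(x)$, and non-Gaussianity
$$J_+(x)=\tfrac12\log\big(1+R'(x)\big)-\log\mathsf N(x)+\tfrac12xR(x).$$

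**Theorem 4 (Isotropic constant of the version space).** *Let $\lambda\ge0$ and $0<\alpha<\alpha_*(\lambda)$. The system*
$$\bar m=\frac{\alpha\lambda}{\zeta}\,\mathbb ER\big(\zeta(\lambda\bar m+v)\big),\qquad 1=\bar m^2+\frac{\alpha}{\zeta^2}\,\mathbb ER\big(\zeta(\lambda\bar m+v)\big)^2 \tag{2.2}$$
*has exactly one solution with $\zeta>0$. In probability,*
$$L(K_N)\longrightarrow \mathcal L(\alpha,\lambda):=\frac1{\sqrt{2\boldsymbol\pi e}}\exp\Big(\alpha\,\mathbb EJ_+\big(\zeta(\lambda\bar m+v)\big)\Big).$$
*For every $\lambda$,*
$$\lim_{\alpha\downarrow0}\mathcal L(\alpha,\lambda)=\frac1{\sqrt{2\boldsymbol\pi e}},\qquad \lim_{\alpha\uparrow\alpha_*(\lambda)}\mathcal L(\alpha,\lambda)=\frac1e .$$

In the next statement, $|x|^\infty$ means $0$ on $[-1,1]$ and $+\infty$ elsewhere.

**Theorem 5 (Random sections of $\ell_p$ balls).** *Let $1\le p\le\infty$ and $\alpha>1$. Let $E$ be a uniformly distributed $N$-dimensional subspace of $\mathbb R^M$. There is a unique $\tau>0$ for which the law $P_\tau\propto e^{-x^2/2-|x/\tau|^p}dx$ has variance $1-1/\alpha$. In probability,*
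$$L(B_p^M\cap E)\longrightarrow\frac{e^{\alpha J(P_\tau)}}{\sqrt{2\boldsymbol\pi e}} .$$

## 3 Proofs

**Roadmap of the proof.** We switch on the potentials gradually, starting from a Gaussian measure. Proposition 7 expresses the failure of additivity along this path through two errors for each site. Proposition 9 shows that both errors vanish, and it identifies the marginals. Theorems 1 and 2 follow. For the geometric results, we replace singular potentials by their Moreau envelopes. Lemma 11 bounds the cost of this replacement uniformly in $N$, which leaves only the scalar equations to analyze.

### 3.1 Interpolation and sum rule

We condition on $\theta$ and $y$. We may assume that their empirical laws converge together with their second moments. In particular, $\max_i|\theta_i|=o(\sqrt N)$. Constants $c,C>0$ do not depend on $N$, and we often omit this index.

We work on the event
$$\mathcal E=\{\|Z\|_{\rm op}\le C\sqrt N\}\cap\{\min_\mu|a_\mu|\ge1/2\},$$
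whose probability tends to one. Its first condition gives $\sum_ja_ja_j^{\mathsf T}\preceq C$, $\kappa\preceq\nabla^2H\preceq C$ and $|\nabla H(0)|\le C\sqrt N$. Write $\bar\sigma=\sigma-\langle\sigma\rangle$ and $\Sigma=\langle\bar\sigma\bar\sigma^{\mathsf T}\rangle$. The Brascamp–Lieb [22] and Cramér–Rao inequalities, together with the identity $\langle\sigma\cdot\nabla H\rangle=N$, give
$$\operatorname{Var}f\le C\langle|\nabla f|^2\rangle,\qquad c\preceq\Sigma\preceq C,\qquad \langle|\sigma|^2\rangle\le CN. \tag{3.1}$$
This proves the compactness assertion of Theorem 2.

Marginals inherit both Hessian bounds. Thus, on $\mathcal E$, we have $\nu_j=e^{-\psi_j}$ with $c\le\psi_j''\le C$. Call such laws *regular*. Regular laws with bounded means have uniform Gaussian tails and form a precompact family. Along a weakly convergent sequence of them, $\psi$ and $\psi'$ converge locally uniformly. Hence $J$ is bounded and weakly continuous on regular laws.

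Put $\ell=\log(\nu/\gamma_\nu)$ and $\ell_j=\log(\nu_j/\gamma_{\nu_j})$. Integration by parts gives
$$\langle\nabla\ell\rangle=0,\qquad\langle\nabla\ell\,\bar\sigma^{\mathsf T}\rangle=0,\qquad\langle\ell_j'(x_j)\rangle=\langle x_j\ell_j'(x_j)\rangle=0. \tag{3.2}$$
Suppose that the Hamiltonian varies with a parameter $t$, and set $f=-\partial_tH$. Differentiating the entropy and the log-determinant separately gives
$$\partial_tJ(\nu)=\operatorname{Cov}(\ell,f),\qquad\partial_tJ(\nu_j)=\operatorname{Cov}(\ell_j(x_j),f). \tag{3.3}$$
In the second identity the direction $a_j$ is held fixed.

**Lemma 6 (Stability).** *Along a variation that preserves the bounds above, the derivatives of $J(\nu)$, $\sum_jJ(\nu_j)$ and $Nw_N$ are at most $C\sqrt N\langle|\nabla f|^2\rangle^{1/2}$ in absolute value.*

*Proof.* Each derivative has the form $\operatorname{Cov}(O,f)$, where $O$ is one of
$$\ell,\qquad \sum_j\ell_j(x_j),\qquad |\sigma|^2,\qquad 2\langle\sigma\rangle\cdot\sigma,\qquad \theta\cdot\sigma .$$
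The first two have centered Lipschitz gradients. In all cases, therefore, $\langle|\nabla O|^2\rangle\le CN$. Apply Cauchy–Schwarz and (3.1). ∎

Mollifying $u_y$ at scale $\epsilon$ preserves H) and changes $u_y'$ uniformly by $O(\epsilon)$. By Lemma 6 along the linear path, the quantities in that lemma change by $O(\epsilon N)$. The continuous maps $T$ and $\mathcal J$ of the mollified model converge locally uniformly to the original ones as $\epsilon\to0$. In proving Theorems 1 and 2, we may thus assume that $u_y$ is smooth with bounded third derivative.

Consider the interpolating Hamiltonian
$$H^t=\frac\kappa2|\sigma|^2+t\sum_jV_j(x_j),\qquad t\in[0,1].$$
For its Gibbs measure, define the cavity potential $\chi_j=\psi_j-tV_j$ and the errors
$$e_j=\min_{A\text{ affine}}\big\langle(\chi_j'(x_j)-A(x_j))^2\big\rangle,\qquad \tilde e_j=\big|\langle\ell_j'(x_j)\,\bar\sigma\rangle\big|^2 .$$
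The first vanishes when the cavity law is Gaussian. By (3.2), the second vanishes when the conditional mean of $\sigma$ given $x_j$ is affine. Both are bounded by $C$ on $\mathcal E$.

**Proposition 7 (Sum rule).** *Let $\Omega=\ell-\sum_j\ell_j(x_j)$, computed at time $t$. On $\mathcal E$,*
$$J(\nu_N)-\sum_jJ(\nu_{N,j})=-\int_0^1\operatorname{Cov}_t\Big(\Omega,\sum_jV_j(x_j)\Big)dt,\qquad \operatorname{Var}_t\Omega\le C\sum_j(e_j+\tilde e_j).$$

*Proof.* At $t=0$ the measure and all its marginals are Gaussian. The identity follows by integrating (3.3).

For the inequality, it suffices by (3.1) to bound $\langle|\nabla\Omega|^2\rangle$. Split $\nabla\Omega$ in $L^2(\nu;\mathbb R^N)$ into its projection on affine maps and the orthogonal part.

We have $\nabla\ell=-t\sum_jV_j'(x_j)a_j$ and $\ell_j'=-\psi_j'$, both up to affine terms. Hence
$$\nabla\Omega=\text{an affine map}+\sum_j\chi_j'(x_j)\,a_j .$$
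Since $\sum_j a_ja_j^{\mathsf T}\preceq C$, the orthogonal part has squared norm at most $C\sum_je_j$.

By (3.2), $\langle\nabla\Omega\rangle=0$ and
$$\langle\nabla\Omega\,\bar\sigma^{\mathsf T}\rangle=-\sum_ja_j\langle\ell_j'(x_j)\bar\sigma\rangle^{\mathsf T}.$$
The affine part therefore has squared norm
$$\big\|\langle\nabla\Omega\,\bar\sigma^{\mathsf T}\rangle\Sigma^{-1/2}\big\|_{\rm HS}^2\le C\sum_j\tilde e_j .\qquad∎$$

### 3.2 Cavity estimates

Each $H^t$ satisfies H), so we write this subsection for $t=1$. For $b\in\mathbb R^M$ and $k\in\mathbb R^N$, set
$$Y(b,k)=\log\int\exp\Big(-\sum_\mu V_\mu(x_\mu+b_\mu)-\sum_i\phi(\sigma_i)-\frac\kappa2|\sigma|^2+k\cdot\sigma\Big)d\sigma .$$
Let $Y^{j}$ be the same function for the system with site $j$ deleted, and let $\langle\cdot\rangle_{\rm c}$ be the Gibbs average of that system. Lemma A.1 shows that, everywhere and for every unit vector $e$,
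$$\|\nabla^2Y^j\|_{\rm op}\le C,\qquad\|\partial_e\nabla^2Y^j\|_{\rm HS}\le C. \tag{3.4}$$
This requires only the operator norm bound on the remaining part of $Z$. That event contains $\mathcal E$ and is independent of the deleted row or column.

Let $\xi$ be the deleted row or column of the data matrix, divided by $\sqrt N$. For a pattern we regard $\xi$ as a vector in the $k$ variables, and for a spin as a vector in the $b$ variables. Let $\Delta$ be the Laplacian in that block of variables.

**Lemma 8 (Expansion in a random direction).** *For each fixed $\eta\in\mathbb R$,*
$$Y^j(\eta\xi)-Y^j(0)-\eta\,\xi\cdot\nabla Y^j(0)-\frac{\eta^2}{2N}\Delta Y^j(0)\to0, \tag{3.5}$$
$$\big|\nabla Y^j(\eta\xi)-\nabla Y^j(0)-\eta\nabla^2Y^j(0)\xi\big|\to0, \tag{3.6}$$
*in probability, uniformly in $j$.*

*Proof.* Condition on the remaining data. The centroid contributes to $\xi$ a deterministic vector of norm $o(1)$. By (3.4), both expressions are Lipschitz in $\xi$ on bounded sets, uniformly in $N$. We may therefore take $\xi=g/\sqrt N$ with $g$ standard Gaussian.

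The Gaussian Poincaré inequality bounds the variance of the first expression by
$$\frac{\eta^2}N\mathbb E|\nabla Y^j(\eta\xi)-\nabla Y^j(0)|^2 ,$$
and the total variance of the vector in the second by
$$\frac{\eta^2}N\mathbb E\|\nabla^2Y^j(\eta\xi)-\nabla^2Y^j(0)\|_{\rm HS}^2 .$$
Both are at most $C\eta^4/N$ by (3.4).

For the means, apply the heat equation to $F=Y^j$ and to $F=\nabla Y^j$:
$$\mathbb EF(\eta\xi)-F(0)=\frac1{2N}\int_0^{\eta^2}\mathbb E\,\Delta F(\sqrt t\,\xi)\,dt .$$
Taking a partial trace in (3.4) gives $|\nabla\Delta Y^j|\le C\sqrt N$. Both means are therefore $O(N^{-1/2})$. ∎

For a pattern, put $\omega_j=\xi\cdot\nabla Y^j(0)$ and $s_j=\Delta Y^j(0)/N\in[c,C]$. For a spin, put $B_j=\xi\cdot\nabla Y^j(0)$ and $\delta_j=-\Delta Y^j(0)/N\in[0,C]$. The sign of $\delta_j$ follows from the Prékopa–Leindler theorem, which makes $Y^j$ concave in $b$.

Given the remaining data, $\omega_j$ and $B_j$ are Gaussian with bounded variances. Their means are $O(1)$ and $O(|\theta_j|)$, respectively.

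**Proposition 9 (One-site estimates).** *Let $j=j_N$ be a sequence of patterns, or a sequence of spins with bounded $\theta_j$. Then $e_j+\tilde e_j\to0$ in probability. The Lévy distance from $\nu_j$ to the law with density proportional to*
$$e^{-V_j(x)-(x-\omega_j)^2/2s_j}\quad\text{(pattern)},\qquad e^{-\phi(x)-(\kappa+\delta_j)x^2/2+B_jx}\quad\text{(spin)}$$
*also tends to zero in probability.*

*Proof.* The variables $\omega_j$ and $B_j$ are tight. By compactness, it suffices to consider deterministic data in $\mathcal E$ for which the cavity parameters converge and (3.5)–(3.6) hold for all rational $\eta$. By (3.4), these convergences are then locally uniform, and (3.5) can be differentiated once in $\eta$.

*Spins.* Up to a constant,
$$\chi_j(x)=\frac\kappa2x^2-Y^j(x\xi).$$
Regularity gives $|\langle x_j\rangle|\le C(1+|B_j|)$, so the tails of $\nu_j$ are uniformly Gaussian. Hence (3.5) identifies $\nu_j$ and gives $e_j\to0$.

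The conditional mean of the other spins given $x_j=x$ is $\nabla_kY^j(x\xi)$. By (3.6), it differs from an affine function of $x$ by a uniformly Lipschitz error that tends to zero locally uniformly. Since $\ell_j'$ is orthogonal to affine functions, $\tilde e_j\to0$.

*Patterns.* Under $\langle\cdot\rangle_{\rm c}$, the variable $x_j$ has a regular law, with density proportional to $e^{-\chi_j}$ and mean $\omega_j$. In particular, $|\langle x_j\rangle|\le C(1+|\omega_j|)$. Its log-Laplace transform is $Y^j(\eta\xi)-Y^j(0)$. By (3.5), the law converges to $\mathcal N(\omega,s)$, where $(\omega,s)=\lim(\omega_j,s_j)$. Regularity then identifies $\nu_j$ and gives $e_j\to0$.

Let $\Sigma_{\rm c}$ be the cavity covariance, and consider the residual
$$\sigma^\perp=\sigma-\langle\sigma\rangle_{\rm c}-\Sigma_{\rm c}\xi\,\frac{x_j-\omega_j}{s_j}.$$
Tilt the cavity measure by $e^{\eta x_j}$. By (3.6), the mean of $\sigma$ moves by $\eta\Sigma_{\rm c}\xi+o(1)$. By (3.5), the mean of $x_j$ moves by $\eta s_j+o(1)$. Thus
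$$|\langle e^{\eta x_j}\sigma^\perp\rangle_{\rm c}|\to0\qquad\text{for every }\eta .$$
The covariance of $\sigma^\perp$ has bounded operator norm, so every function $f$ satisfies
$$|\langle f(x_j)\sigma^\perp\rangle_{\rm c}|\le C\langle f(x_j)^2\rangle_{\rm c}^{1/2}.$$
Exponentials span a dense subspace of $L^2(\mathcal N(\omega,s))$. Consequently $|\langle f_N(x_j)\sigma^\perp\rangle_{\rm c}|\to0$ whenever $f_N$ converges locally uniformly and $|f_N(x)|\le Ce^{C|x|}$.

The functions $f_N=\ell_j'e^{-V_j}/\langle e^{-V_j}\rangle_{\rm c}$ have both properties, after passing to a subsequence with constant label. Since $\bar\sigma-\sigma^\perp$ is affine in $x_j$, (3.2) gives
$$\langle\ell_j'(x_j)\bar\sigma\rangle=\langle f_N(x_j)\sigma^\perp\rangle_{\rm c}.$$
Hence $\tilde e_j\to0$. ∎

### 3.3 Additivity and the scalar formula

*Proof of Theorem 1.* Fix $t$. The errors are bounded on $\mathcal E$, and the proportion of spins with large $|\theta_i|$ is uniformly small. Proposition 9 therefore gives
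$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_j(e_j+\tilde e_j)\Big]=o(N).$$
By (3.1), $\operatorname{Var}_t\sum_jV_j(x_j)\le CN$. Apply Cauchy–Schwarz in Proposition 7, and then dominated convergence in $t$. ∎

*Proof of Theorem 2.* Introduce
$$\hat r=\frac1N\sum_\mu\langle V_\mu'\rangle^2,\qquad\hat h=-\frac1N\sum_\mu y_\mu\langle V_\mu'\rangle,\qquad\hat\delta=\frac1N\sum_\mu\big(\langle V_\mu''\rangle-\operatorname{Var}V_\mu'\big).$$
These equal $|\nabla_bY(0)|^2/N$, $y\cdot\nabla_bY(0)/N$ and $-\Delta_bY(0)/N$.

*Concentration.* Vary $Z$ in a direction $\dot Z$ within the convex set $\{\|Z\|_{\rm op}\le C\sqrt N\}$. The corresponding $f$ satisfies $\langle|\nabla f|^2\rangle\le C\|\dot Z\|_{\rm op}^2$. By Lemma 6, $J(\nu)/N$ and $w_N$ are $C/\sqrt N$-Lipschitz on this set.

The same holds for $\hat r,\hat h,\hat\delta$. The variation of the measure is bounded in the same way, and the explicit variation of the fields has norm at most $\|\dot Z\|_{\rm op}|\sigma|/\sqrt N$.

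Apply Gaussian concentration to Lipschitz extensions of these bounded quantities. Every subsequence then has a further subsequence along which they all converge in probability to constants. Call these constants $J_\infty$, $w=(\rho,q,m)$, $r_\infty$, $h_\infty$ and $\delta_\infty$.

*Deleting a site.* Switch off one pattern linearly. Along this path $\langle V_j'^2\rangle\le C(1+\omega_j^2)$, so Lemma 6 shows that $w_N$ changes by $O_{\mathbb P}(N^{-1/2})$.

For a spin, use the identity
$$e^{Y(b,0)}=\int e^{-\phi(x)-\kappa x^2/2+Y^j(b+x\xi,0)}dx .$$
Differentiating it and using (3.4), we find that deletion changes $\nabla_bY(0)$ by $O_{\mathbb P}(1)$ and $\Delta_bY(0)$ by $O_{\mathbb P}(\sqrt N)$.

It follows that $s_j\to\rho-q$ and $\delta_j\to\delta_\infty$. Moreover, $\omega_j$ is asymptotically distributed as $\lambda y_jm+\sqrt q\,v$, and $B_j$ as $\sqrt{r_\infty}z+\lambda h_\infty\theta_j$.

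*Identification.* Take expectations on $\mathcal E$ and average Proposition 9 over the sites. The bounds on $|\langle x_j\rangle|$ in its proof give uniform integrability. Integration by parts under $P$ gives
$$\int u_y'\,dP=\frac ds,\qquad -\int u_y''\,dP-\operatorname{Var}_Pu_y'=\frac{s-\operatorname{Var}P}{s^2}.$$
The pattern averages therefore identify $(r_\infty,h_\infty,\delta_\infty)$ with (2.1). The spin averages then give $w=T(w)$. Finally, Theorem 1 gives $J_\infty=\mathcal J(w)$. Since the initial subsequence was arbitrary, the theorem follows. ∎

### 3.4 Hard constraints

We use two theorems about a log-concave density $\pi$ on $\mathbb R^N$.

- The varentropy bound states that $\operatorname{Var}_\pi(\log\pi)\le N$; see [23].
- The thin-shell theorem [19] states that $\operatorname{Var}_\pi(|x|^2)\le CN$, with $C$ universal, if $\pi$ has mean zero and identity covariance.

By affine invariance, they imply $\operatorname{Var}_\pi\log(\pi/\gamma_\pi)\le CN$ for every log-concave $\pi$. This gives a form of Lemma 6 that needs no Hessian bounds.

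**Lemma 10.** *Let $\pi_0$ and $\pi_1\propto e^{-W}\pi_0$ be log-concave densities on $\mathbb R^N$, where $W\ge0$ has at most quadratic growth. Then, with $C$ universal,*
$$|J(\pi_1)-J(\pi_0)|\le C\Big(N\int W\,d\pi_0\Big)^{1/2}.$$

*Proof.* The densities $\pi_t\propto\pi_0^{1-t}\pi_1^t$ are log-concave. By the first identity in (3.3), $|\partial_tJ(\pi_t)|\le C(N\operatorname{Var}_tW)^{1/2}$. Conclude by Cauchy–Schwarz, since
$$\int_0^1\operatorname{Var}_tW\,dt=\int W\,d\pi_0-\int W\,d\pi_1\le\int W\,d\pi_0.\qquad∎$$

From now on $\phi=0$. We absorb the labels into the patterns: $G$ has rows $y_\mu g_\mu$, and $x=G\sigma/\sqrt N$. For a proper lower semicontinuous convex function $V:\mathbb R\to[0,\infty]$, let
$$V^t(x)=\min_{x'}\Big[V(x')+\frac t2(x-x')^2\Big],\qquad V^\infty=V .$$
The Moreau envelopes $V^t$ are convex, have $t$-Lipschitz derivatives, and increase to $V$. For $1\le t\le\infty$, let
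$$\nu^t\propto\exp\Big(-\sum_\mu V^t(x_\mu)-\frac\kappa2|\sigma|^2\Big).$$

**Lemma 11 (Removing the smoothing).** *Let $0<\kappa\le1$. On $\mathcal E$, suppose that*

1. *$|f|\le C(|G^{\mathsf T}f|+\|f\|_1)/\sqrt N$ for all $f\in\mathbb R^M$;*
2. *there is $\sigma^0$ with $|\sigma^0|^2\le CN$ whose fields satisfy $\sum_\mu[V(x_\mu^0+1)+V(x_\mu^0-1)]\le CN$.*

*Then, for $1\le t<\infty$ and with $C'$ independent of $t$ and $N$,*
$$\sum_\mu\big\langle (V^t)'(x_\mu)^2\big\rangle_t\le C'Nt^{3/4},\qquad|J(\nu^t)-J(\nu^\infty)|\le C'Nt^{-1/8}.$$

*Proof.* Write $F_\mu=(V^t)'(x_\mu)$. Convexity and $0\le V^t\le V$ give
$$F_\mu(x_\mu-x_\mu^0)\ge|F_\mu|-V(x^0_\mu+1)-V(x^0_\mu-1).$$
Inserting this in $\langle(\sigma-\sigma^0)\cdot\nabla H\rangle=N$, we obtain
$$\sum_\mu\langle|F_\mu|\rangle+\frac\kappa2\langle|\sigma|^2\rangle\le CN .$$
The identity $\langle\nabla H\rangle=0$ reads $G^{\mathsf T}\langle F\rangle/\sqrt N=-\kappa\langle\sigma\rangle$. Assumption 1 now gives $|\langle F\rangle|^2\le CN$.

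As observed in [5], concavity of $Y$ in $b$ gives $\operatorname{Var}F_\mu\le\langle(V^t)''(x_\mu)\rangle$. The marginal of $x_\mu$ satisfies $\psi_\mu''\le Ct$, so its density is at most $C\sqrt t$. The Lebesgue integral of $(V^t)''$ over $\{|(V^t)'|\le t^{1/4}\}$ is at most $2t^{1/4}$. On the complement we use $(V^t)''\le t$ and Markov's inequality. Hence
$$\langle(V^t)''(x_\mu)\rangle\le Ct^{3/4}+t^{3/4}\langle|F_\mu|\rangle .$$
Summing over $\mu$ proves the first bound.

Next, insert the minimizer defining $V^t(x)$ into the definition of $V^{2t}(x)$. This gives
$$0\le V^{2t}-V^t\le\frac{((V^t)')^2}{2t}.$$
By Lemma 10, $|J(\nu^{2t})-J(\nu^t)|\le CNt^{-1/8}$. Sum this over $t,2t,4t,\dots$ At fixed $N$, dominated convergence gives $J(\nu^t)\to J(\nu^\infty)$, which completes the proof. ∎

For finite $t$, Theorem 2 applies with $u_y(x)=-V^t(yx)$. By symmetry we can set $y=1$ in the scalar expressions. The law $\Pi$ is Gaussian, so $\mathcal J=\alpha\mathbb EJ(P)$, and $w=T(w)$ becomes
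$$m=\alpha\lambda\,\mathbb Ed,\qquad q=m^2+\alpha\,\mathbb Ed^2,\qquad1=\kappa s+\alpha\,\mathbb E\Big(1-\frac{\operatorname{Var}P}s\Big). \tag{3.7}$$
A one-dimensional log-concave density of unit variance is bounded by one. Hence $0\le J(P)\le\frac12\log(2\boldsymbol\pi e)$, which justifies the limits taken under $\mathbb EJ(P)$ below.

### 3.5 Isotropic constants

*Proof of Theorem 4.* The condition $\alpha<\alpha_*$ is equivalent to
$$\Gamma_\infty:=\min_{\bar m\in\mathbb R}\big[\bar m^2+\alpha\mathbb E(\lambda\bar m+v)_-^2\big]<1 .$$

*Step 1: the scalar system.* Recall that $-1<R'<0$ and $0<R(x)-x_-\le R(0)$. These facts imply $xR'(x)<R(x)$. Thus $R_\zeta(x):=R(\zeta x)/\zeta$ has negative derivative in $\zeta$, and it converges uniformly to $x_-$ as $\zeta\to\infty$.

The right side of the first equation in (2.2) is nonincreasing in both $\bar m$ and $\zeta$. That equation therefore has a unique solution $\bar m(\zeta)$, with $\bar m'\le0$. Put $\Gamma(\zeta)=\bar m^2+\alpha\mathbb ER_\zeta(\lambda\bar m+v)^2$. Using the first equation,
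$$\Gamma'=2\alpha\lambda\,\bar m'\,\mathbb E\big[R_\zeta(1+R_\zeta')\big]+2\alpha\,\mathbb E\big[R_\zeta\,\partial_\zeta R_\zeta\big]<0 .$$
As $\zeta\downarrow0$, we have $\Gamma\to\infty$. As $\zeta\to\infty$, the first equation becomes the optimality condition for $\Gamma_\infty$, so $\Gamma\to\Gamma_\infty$. Hence (2.2) has exactly one solution for $\alpha<\alpha_*$, and none for $\alpha=\alpha_*$.

*Step 2: reduction to the smoothed model.* Take $\kappa=1$, and let $V$ be $0$ on $[0,\infty)$ and $+\infty$ elsewhere. Then $V^t(x)=tx_-^2/2$. Lemma A.2 verifies the assumptions of Lemma 11 with probability tending to one. Lemma A.3, with $p=2$, gives $J(K_N)=J(\nu^\infty)+O(\log N)$.

Here $x(V^t)'=((V^t)')^2/t$. The identity $\langle\sigma\cdot\nabla H\rangle=N$ and Lemma 11 therefore give $|\rho_N-1|\le Ct^{-1/4}$ under $\nu^t$.

By Theorem 2 and Lemma 11, it remains to prove the following. If $w_t$ solves (3.7), with $t\to\infty$ and $\rho_t\to1$, then $\mathcal J(w_t)$ tends to $\alpha\mathbb EJ_+(\zeta(\lambda\bar m+v))$. Since $m_t^2\le q_t\le\rho_t$, we may assume that $w_t$ converges.

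*Step 3: passage to the limit.* Suppose first that $s_t\to0$, so that $q_t\to1$. The mode of $P$ is $\omega+\vartheta_t\omega_-$, where $\vartheta_t=ts_t/(1+ts_t)$. By strong log-concavity, its mean is within $\sqrt{s_t}$ of the mode. Along a subsequence $\vartheta_t\to\vartheta\in[0,1]$, and (3.7) gives
$$m=\alpha\lambda\vartheta\,\mathbb E(\lambda m+v)_-,\qquad1=m^2+\alpha\vartheta^2\,\mathbb E(\lambda m+v)_-^2 .$$
The first equation says that $m$ minimizes the convex function $m^2+\alpha\vartheta\mathbb E(\lambda m+v)_-^2$. Since $\vartheta^2\le\vartheta\le1$, the second gives $1\le\Gamma_\infty$, a contradiction.

Thus $s_t\to s>0$. The law $P$ converges to $\mathcal N(\omega,s)$ conditioned to be positive, for which
$$d=\sqrt sR(\omega/\sqrt s),\qquad J(P)=J_+(\omega/\sqrt s).$$
The bound $|d|\le|\omega|+\sqrt{s_t}$ allows us to pass to the limit in the first two equations of (3.7). They give $q>0$, and they become (2.2) with $\zeta=\sqrt{q/s}$ and $\bar m=m/\sqrt q$. Step 1 now proves the convergence of $L(K_N)$.

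*Step 4: the endpoints.* Since $J_+$ is bounded, the limit as $\alpha\downarrow0$ is immediate.

Let $\alpha\uparrow\alpha_*$. Then $\zeta\to\infty$: the second equation in (2.2) excludes $\zeta\to0$, and a finite positive limit would solve (2.2) at $\alpha_*$. Any limit point $\bar m$ satisfies, with $X=\lambda\bar m+v$,
$$\bar m=\alpha_*\lambda\,\mathbb EX_-,\qquad1=\bar m^2+\alpha_*\mathbb EX_-^2 .$$
Gaussian integration by parts gives $\mathbb EX_-^2=\mathbb P(X<0)-\lambda\bar m\,\mathbb EX_-$. Therefore
$$\alpha_*\,\mathbb P(X<0)=1. \tag{3.8}$$
Finally, $J_+(+\infty)=0$. As $x\to-\infty$, the rescaled truncated Gaussian converges to an exponential law, so $J_+(-\infty)=\frac12\log(2\boldsymbol\pi/e)$. By (3.8), the exponent in $\mathcal L$ tends to $\frac12\log(2\boldsymbol\pi/e)$. Hence $\mathcal L\to1/e$. ∎

*Proof of Theorem 5.* The likelihood ratios of the family $P_\tau$ are monotone in $|x|$. Its variance therefore increases continuously and strictly from $0$ to $1$, which determines $\tau$.

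Take $\lambda=0$ and $V(x)=|x|^p$. The range of $G$ is a uniform subspace, so $B_p^M\cap E$ can be realized as a linear image of $K=\{\sigma:\|x\|_p\le1\}$. Let $\pi_0\propto\exp(-\sum_\mu V(x_\mu))$. For $p=\infty$ this is the uniform measure on $K$. For $p<\infty$, Lemma A.3 gives $J(\pi_0)=J(K)+O(\log N)$.

Since $\alpha>1$, with probability tending to one the least singular value of $G$ is at least $c\sqrt N$. By Kashin's theorem [24], we also have $\|x\|_1\ge c\sqrt N|x|$ on its range. Hence
$$|\sigma|\le \frac C{\sqrt N}\Big(M+\sum_\mu V(x_\mu)\Big).$$
Under $\pi_0$, the last sum has the Gamma law of shape $N/p$, or vanishes if $p=\infty$. Thus $\int|\sigma|^2d\pi_0\le CN$. By Lemma 10, adding the confinement $\kappa|\sigma|^2/2$ changes $J/N$ by at most $C\sqrt\kappa$.

Lemma 11 applies with $\sigma^0=0$, by the first part of Lemma A.2. We may therefore take the limits $N\to\infty$, $t\to\infty$ and $\kappa\downarrow0$, in this order.

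The measures $\nu^t$ are even, so $q=m=0$. Only the last equation of (3.7) remains, and it gives $s\le1/\kappa$. If $s\to0$ along solutions, then
$$0\le V^t(\sqrt s\,x)\le V(\sqrt s\,x)\to0,$$
so $\operatorname{Var}P/s\to1$, contradicting the equation. Thus $s\ge c$, uniformly in $t$ and $\kappa\le1$.

As $t\to\infty$, every limit point of the solutions satisfies
$$1=\kappa\tau^{-2}+\alpha(1-\operatorname{Var}P_\tau),\qquad\tau=s^{-1/2},$$
and the corresponding $\mathcal J$ tends to $\alpha J(P_\tau)$. This equation gives $\operatorname{Var}P_\tau\ge1-1/\alpha$, so $\tau$ stays away from zero. Letting $\kappa\downarrow0$ proves the theorem. ∎

## 4 Checks in notable settings

**Random labels.** For $\lambda=0$ we have $\alpha_*=2$, which is Cover's threshold. System (2.2) reduces to $\zeta^2=\alpha\mathbb ER(\zeta v)^2$. This is Gardner's equation at zero margin, written in the variable $\zeta^2=q/(1-q)$.

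**The threshold.** Identity (3.8) is the isostaticity relation. Near the threshold, about $N$ pattern fields have almost exponential laws, and the others are almost Gaussian. By additivity, the version space is then as far from Gaussian, to leading order, as a product of $N$ exponential laws. According to [12], no log-concave measure is farther.

**Sections of the cube.** For $p=\infty$, Theorem 5 reads
$$L([-1,1]^M\cap E)\longrightarrow\frac1{\sqrt{2\boldsymbol\pi}}\left(\frac{\sqrt{1-1/\alpha}}{2\mathsf N(\tau)-1}\right)^{\alpha},\qquad 2\alpha\tau\mathsf N'(\tau)=2\mathsf N(\tau)-1 .$$
As $\alpha\downarrow1$, we have $1-1/\alpha\sim\tau^2/3$, and the limit tends to $1/\sqrt{12}$, the constant of the cube. As $\alpha\to\infty$, it tends to the constant of the ball. For $p=2$, the law $P_\tau$ is Gaussian and we obtain the constant of the ball for every $\alpha$, as we must.

## 5 Conclusions and perspectives

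The two scalar laws that enter the variational potential of [5] also determine how far the full Gibbs measure is from Gaussian. Their non-Gaussianities add, with weights $1$ and $\alpha$. This yields exact isotropic constants for the version space and for random sections of $\ell_p$ balls.

We have not obtained a rate in Theorem 1, and we do not know whether $\mathcal L(\alpha,\lambda)$ increases with $\alpha$. It would also be interesting to know whether the version space near the threshold resembles a simplex in a stronger sense, for example in transportation distance after an affine change of variables.

## Appendix A. Lemmata

**Lemma A.1 (Derivatives of the log-partition function).** *Assume H), $\|u_y'''\|_\infty<\infty$ and $\|Z\|_{\rm op}\le C\sqrt N$. Then $Y$ satisfies (3.4). The same holds for the system with a row or a column deleted.*

*Proof.* For every $(b,k)$, the Gibbs measure satisfies the Poincaré inequality with constant $1/\kappa$. The vectors
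$$F=\big((-V_\mu'(x_\mu+b_\mu))_\mu,\ \sigma\big),\qquad D=\big((V_\mu''(x_\mu+b_\mu))_\mu,\ 0\big)$$
are $C$-Lipschitz functions of $\sigma$. Their covariance matrices therefore have bounded operator norms. The first bound follows from
$$\nabla^2Y=\operatorname{Cov}F-\operatorname{diag}\langle D\rangle .$$
With $\bar F=F-\langle F\rangle$, a further derivative gives
$$\partial_e\nabla^2Y=\operatorname{Cov}(\bar F\bar F^{\mathsf T},e\cdot F)+\operatorname{Cov}(\partial_eF,F)+\operatorname{Cov}(F,\partial_eF)-\operatorname{diag}\big(\langle\partial_eD\rangle+\operatorname{Cov}(D,e\cdot F)\big).$$

For symmetric $A$ with $\|A\|_{\rm HS}=1$, the Poincaré inequality gives
$$\operatorname{Var}(\bar F\cdot A\bar F)\le C\langle|A\bar F|^2\rangle\le C.$$
This bounds the first term by duality. Since $|\partial_eF|\le C$, the next two terms satisfy
$$\|\operatorname{Cov}(\partial_eF,F)\|_{\rm HS}^2\le\|\operatorname{Cov}F\|_{\rm op}\langle|\partial_eF|^2\rangle\le C .$$
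Finally, $|\partial_eD|\le C$ and $|\operatorname{Cov}(D,e\cdot F)|\le C$. ∎

**Lemma A.2 (Gaussian matrices).** *With probability tending to one, assumption 1 of Lemma 11 holds. If $\alpha<\alpha_*(\lambda)$, then with probability tending to one there is also $\sigma^0$ with $|\sigma^0|^2\le CN$ and $x_\mu^0\ge1$ for all $\mu$.*

*Proof.* We use Gordon's comparison in the following form [25]. Let $Z$ be an $M\times n$ standard Gaussian matrix, $S$ a compact subset of the unit sphere of $\mathbb R^M$, and $A$ a continuous function on $S$. With independent standard Gaussian vectors $g\in\mathbb R^n$ and $g'\in\mathbb R^M$,
$$\mathbb P\Big(\min_{f\in S}\big[|Z^{\mathsf T}f|+A(f)\big]<t\Big)\le2\,\mathbb P\Big(|g|+\min_{f\in S}\big[g'\cdot f+A(f)\big]\le t\Big).$$
We absorb the labels into $Z$, which preserves its law.

First take $A=0$ and $S=\{|f|=1,\ \|f\|_1\le\epsilon\sqrt N\}$. Splitting the coordinates of $g'$ at the level $\epsilon^{-1/2}$ gives
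$$\max_S|g'\cdot f|\le\sqrt{\epsilon N}+\Big(\sum_\mu g_\mu'^2\,\mathbf 1_{|g'_\mu|>\epsilon^{-1/2}}\Big)^{1/2}.$$
For small $\epsilon$, this is at most $\sqrt N/4$ with probability tending to one. By the comparison, $|Z^{\mathsf T}f|\ge\sqrt N/2$ on $S$ with probability tending to one. Since $|G^{\mathsf T}f-Z^{\mathsf T}f|\le C\|f\|_1$, assumption 1 follows on $S$. For the other unit vectors it holds trivially with constant $1/\epsilon$.

For the second assertion, choose $|\bar m|<1$ with $\alpha\mathbb E(\lambda\bar m+v)_-^2<1-\bar m^2$. Let $X=G\theta/|\theta|$, whose coordinates are independent with law $\mathcal N(\lambda+o(1),1)$. Let $Z_\perp$ be the restriction of $G$ to $\theta^\perp$, which is standard Gaussian and independent of $X$. Then
$$|G^{\mathsf T}f|\ge\bar m\,X\cdot f+\sqrt{1-\bar m^2}\,|Z_\perp^{\mathsf T}f| .$$
Apply the comparison conditionally on $X$, with $S$ the set of nonnegative unit vectors. With probability tending to one,
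$$\min_S|G^{\mathsf T}f|\ge\sqrt N\Big(\sqrt{1-\bar m^2}-\sqrt{\alpha\mathbb E(\lambda\bar m+v)_-^2}-o(1)\Big)\ge c\sqrt N .$$
By the minimax theorem,
$$\max_{|\sigma|\le1}\min_\mu(G\sigma)_\mu=\min_{f\ge0,\ \|f\|_1=1}|G^{\mathsf T}f|\ge c\sqrt{N/M}.$$
Multiplying a maximizer by $C\sqrt N$ gives $\sigma^0$. ∎

**Lemma A.3 (Changing the radial law).** *Let $K\subset\mathbb R^N$, $N\ge2$, be a convex body containing the origin, possibly on its boundary, with gauge $\|\cdot\|_K$. For $1\le p<\infty$, the density $\pi\propto e^{-\|\sigma\|_K^p}$ satisfies $|J(\pi)-J(K)|\le C_p\log N$.*

*Proof.* Samples of $\pi$ and of the uniform measure can be written as $r_1\Theta$ and $r_2\Theta$, with the same $\Theta$ independent of the radii. Here $r_1^p$ has the Gamma law of shape $N/p$, and $r_2^N$ is uniform on $[0,1]$. The two entropies differ by
$$\log\Gamma(1+N/p)+\frac Np=\frac Np\log\frac Np+O(\log N).$$
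The covariances are
$$\operatorname{Cov}(r_i\Theta)=\mathbb Er_i^2\,\big(\operatorname{Cov}\Theta+\epsilon_i\,\mathbb E\Theta\,\mathbb E\Theta^{\mathsf T}\big),\qquad\epsilon_i=\frac{\operatorname{Var}r_i}{\mathbb Er_i^2},$$
with $\epsilon_1\asymp N^{-1}$ and $\epsilon_2\asymp N^{-2}$. The determinant of the matrix in parentheses is affine in $\epsilon_i$, with nonnegative coefficients. Its logarithm therefore changes by $O(\log N)$. Finally, Stirling's formula gives
$$\frac N2\log\frac{\mathbb Er_1^2}{\mathbb Er_2^2}=\frac Np\log\frac Np+O(1),$$
which cancels the difference of the entropies. ∎
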